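# Jacobian smoothing Brown's method at degenerate and nonisolated solutions of NCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian smoothing Brown's method for nonlinear complementarity problems is known to converge locally and r-superlinearly to a strictly complementary solution with a nonsingular Jacobian. We relax each of these two assumptions for the same method, used with pivoting. If the C-subdifferential consists of nonsingular matrices, local convergence holds without strict complementarity. We give conditions on the smoothing parameters for superlinear convergence and show that they cannot be weakened in general. For problems with a locally Lipschitz derivative we obtain a q-quadratic rate, for suitable parameters, and two further results. At a strictly complementary solution, nonsingularity can be replaced by a local error bound and a kernel condition which holds for all monotone problems, provided that the parameter is at least a sufficiently large multiple of the residual. Under the error bound alone, a hybrid method converges locally and q-quadratically, and solves a piecewise linear subproblem only finitely many times.

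**Key words.** Nonlinear complementarity problem, Brown's method, Jacobian smoothing, degenerate solution, error bound

**AMS subject classifications.** 65H10; 90C33

## 1 Introduction

Equilibrium conditions in optimization, economics and contact mechanics often take the form of a nonlinear complementarity problem (NCP). The Fischer-Burmeister function [1] turns the NCP for a mapping $F$ into a semismooth system $\Phi(x)=0$. Jacobian smoothing methods keep the residual $\Phi(x^k)$, but take derivatives from a smooth approximation with a parameter $\mu_k>0$. Brown's method [2] linearizes one equation at a time and eliminates one unknown before it evaluates the next equation.

Krejić, Lužanin and Rapajić [3] combined these ideas in the Jacobian smoothing Brown's method (JSB). Their Theorem 1 gives local r-superlinear convergence for small parameters $\mu_k\to0$, if the solution $x^*$ is strictly complementary and $\Phi'(x^*)$ is nonsingular. Their experiments also showed convergence to degenerate solutions. Their theory covers such solutions only through a hybrid method, which takes Newton steps near them.

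More is known about other methods. Jacobian smoothing Newton methods converge quadratically without strict complementarity if the C-subdifferential consists of nonsingular matrices, see Chen, Qi and Sun [4] and Kanzow and Pieper [5]. Other smoothing methods were studied at nonisolated solutions by Tseng [6] and Huang, Qi and Sun [7]. Dan, Yamashita and Fukushima [8] treated monotone problems without uniqueness or nondegeneracy. The LP-Newton and constrained Levenberg-Marquardt methods converge quadratically under a piecewise error bound [9]. Charisopoulos and Davis [10] also collect linearizations one at a time. They assume an error bound and a form of semismoothness which is uniform along the solution set. A modified Brown's method for smooth singular systems is given in [11].

We call a solution *regular* if all elements of the C-subdifferential there are nonsingular. All our results are local, and the first three concern JSB itself, with pivoting.

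1. At a regular solution, degenerate or not, JSB converges for all sufficiently small parameters $\mu_k\to0$ (Theorem 1). The rate is r-superlinear if $\mu_k^{1/k}\to0$ and q-superlinear if $\mu_k=o(\|\Phi(x^k)\|^2)$. It is q-quadratic if $F'$ is locally Lipschitz and $\mu_k=O(\|\Phi(x^k)\|^4)$. Under the assumptions of [3] it is always q-superlinear.
2. At every regular degenerate solution, small geometrically decreasing parameters give no more than a linear rate from a nonempty open set of starting points (Theorem 2).
3. Let $F'$ be locally Lipschitz and let $x^*$ be strictly complementary. Then nonsingularity can be replaced by an error bound and a kernel condition, if $\mu_k$ is at least a sufficiently large multiple of $\|\Phi(x^k)\|$ (Theorem 3). The kernel condition holds for monotone $F$. In contrast to [3, 4, 5], the solution need not be isolated.
4. For locally Lipschitz $F'$, a hybrid Brown's method converges q-quadratically under the error bound alone (Theorem 4). This assumption is weaker than those in [9, 10]. The price is a nonconvex piecewise linear subproblem, which is needed only finitely many times.

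Section 2 contains the notation and the linearization estimates. The JSB method is analyzed in Section 3 and the hybrid method in Section 4. The examples in Section 5 show the role of the assumptions.

## 2 Preliminaries

We use the maximum norm and the induced operator norms. The closed ball with centre $x$ and radius $\delta$ is $\mathcal N(x,\delta)$, and $e^i$ is the $i$-th unit vector. The letter $C$ stands for positive constants which do not depend on the iterates or on the smoothing parameters.

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $S$ is the solution set of the NCP
$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0.$$
Following [1, 12], let $\phi_\mu(a,b)=\sqrt{a^2+b^2+2\mu}-a-b$ and $\phi=\phi_0$, and put
$$\Phi(x)=\big(\phi(x_i,F_i(x))\big)_{i=1}^n,\qquad \Phi_\mu(x)=\big(\phi_\mu(x_i,F_i(x))\big)_{i=1}^n. \tag{1}$$
The mapping $\Phi$ is locally Lipschitz and its zero set is $S$. Let
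$$\rho_i(x)=\sqrt{x_i^2+F_i(x)^2},\qquad \beta(x)=\{i:\rho_i(x)=0\}.$$
Then $|\Phi_i|\le3\rho_i$. A solution $x^*$ is *strictly complementary* if $\beta(x^*)=\emptyset$, and *degenerate* otherwise.

The $i$-th row of $\Phi'_\mu(y)$ is
$$v_i(y,\mu)=\Big(\frac{y_i}{R_i}-1\Big)(e^i)^\top+\Big(\frac{F_i(y)}{R_i}-1\Big)F_i'(y),\qquad R_i=\sqrt{\rho_i(y)^2+2\mu}. \tag{2}$$
Jacobian smoothing replaces $\Phi_i$ by the affine function
$$\ell_i(x;y,\mu)=\Phi_i(y)+v_i(y,\mu)(x-y). \tag{3}$$

The C-subdifferential $\partial_C\Phi(x^*)$ is the compact set of matrices whose $i$-th row belongs to Clarke's generalized gradient $\partial\Phi_i(x^*)$ for every $i$. For $i\notin\beta(x^*)$ this row is $\Phi_i'(x^*)$. Since $\phi$ is convex, the chain rule [13, Theorem 2.3.10] gives
$$\partial\Phi_i(x^*)=\{(\xi-1)(e^i)^\top+(\eta-1)F_i'(x^*):\ \xi^2+\eta^2\le1\},\qquad i\in\beta(x^*).$$

We say that the *error bound* holds at $x^*\in S$ if there is $\kappa>0$ such that
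$$\operatorname{dist}(x,S)\le\kappa\|\Phi(x)\|\quad\text{for all }x\text{ near }x^*. \tag{4}$$

For a given solution $x^*$, define
$$\omega(t)=t+\sup\{\|F'(x)-F'(y)\|:\ x,y\in\mathcal N(x^*,1),\ \|x-y\|\le t\}.$$
Then $\omega(t)\to0$ as $t\to0$, and $\omega(mt)\le m\omega(t)$ for positive integers $m$. If $F'$ is locally Lipschitz, then $\omega(t)\le Ct$.

The effect of smoothing on a degenerate equation is measured by
$$\psi(\rho,\mu)=\rho-\frac{\rho^2}{R}=\frac{2\mu\rho}{R(R+\rho)},\qquad R=\sqrt{\rho^2+2\mu}.$$
From $R^2\le R(R+\rho)\le2R^2$ we obtain
$$\frac{\mu\rho}{\rho^2+2\mu}\le\psi(\rho,\mu)\le\min\{\rho,\sqrt\mu\}. \tag{5}$$

**Lemma 1** *Let $x^*\in S$. There are $\delta_0,C>0$ such that the following holds for $x,y\in\mathcal N(x^*,\delta_0)$ and $0<\mu\le\delta_0$.*

*a) If $i\notin\beta(x^*)$, then $\|v_i(x,\mu)-v_i(y,\mu)\|\le C\omega(\|x-y\|)$ and*
$$|\Phi_i(x)-\ell_i(x;y,\mu)|\le C\big(\omega(\|x-y\|)+\mu\big)\|x-y\|.$$

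*b) If $i\in\beta(x^*)$, then*
$$|\ell_i(x^*;y,\mu)-\psi(\rho_i(y),\mu)|\le2\omega(\|y-x^*\|)\|y-x^*\|.$$

**Proof.** a) The function $(a,b,\mu)\mapsto\phi_\mu(a,b)$ is infinitely differentiable near $(x_i^*,F_i(x^*),0)$. Hence, for small $\delta_0$,
$$\|v_i(x,\mu')-v_i(y,\mu)\|\le C\big(\omega(\|x-y\|)+|\mu'-\mu|\big),\qquad 0\le\mu,\mu'\le\delta_0 .$$
The choice $\mu'=\mu$ gives the first estimate. Since $v_i(\cdot,0)=\Phi_i'$, the second follows by taking $\mu'=0$ and integrating along the segment from $y$ to $x$.

b) Here $x_i^*-y_i=-y_i$ and $F_i'(y)(x^*-y)=-F_i(y)+t$, where $|t|\le\omega(\|y-x^*\|)\|y-x^*\|$. Substitution in (3) gives
$$\ell_i(x^*;y,\mu)=\rho_i(y)-\rho_i(y)^2/R_i+(F_i(y)/R_i-1)t,$$
and $|F_i(y)/R_i-1|\le2$. $\square$

## 3 The algorithm and convergence results

We describe the elimination in a form which also serves in Section 4. Fix a pivoting threshold $\sigma\in(0,1]$.

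**Definition 1** *A sweep with $m\le N$ stages starts at $y^1\in\mathbb R^N$, with all variables free. At stage $i$, an affine function $\ell_i$ is constructed at $y^i$, and the expressions for the variables already eliminated are substituted into it. A free variable is chosen whose coefficient is nonzero and, in modulus, at least $\sigma$ times the largest coefficient of a free variable. It is eliminated by solving $\ell_i=0$. The point $y^{i+1}$ is the solution of $\ell_1=\dots=\ell_i=0$ whose remaining free coordinates are those of $y^1$.*

Stage $i$ can be completed exactly when the gradients of $\ell_1,\dots,\ell_i$ are linearly independent. The value $\sigma=1$ gives Brown's pivoting rule. The equations may be taken in any fixed order, and we write the proofs for the order $1,\dots,n$.

**Algorithm 1: JSB method [3]**

**S0:** Choose $x^0\in\mathbb R^n$ and put $k:=0$.

**S1:** If $\Phi(x^k)=0$, stop. Otherwise choose $\mu_k>0$ and perform a sweep from $y^1=x^k$ with $\ell_i=\ell_i(\cdot\,;y^i,\mu_k)$, $i=1,\dots,n$.

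**S2:** Put $x^{k+1}:=y^{n+1}$, increase $k$ by one and go to S1. ♣

The expressions for the eliminated variables are the functions $s_i$ of [3]. Each row is evaluated at its own point, so a sweep is in general not a factorization of $\Phi'_{\mu_k}(x^k)$. The next two lemmas control the intermediate points. We write $r_k=\|\Phi(x^k)\|$. Statements about rates refer to runs which do not stop at a solution.

**Lemma 2** *Suppose that stage $i$ of a sweep has been completed and that $\ell_1(z)=\dots=\ell_i(z)=0$. Then*
$$\|y^{i+1}-z\|\le K\|y^i-z\|,\qquad K=(N/\sigma)^N.$$

**Proof.** The vector $h=y^{i+1}-z$ solves the homogeneous versions of the first $i$ equations. Its free coordinates agree with those of $y^i-z$. Its coordinate eliminated at stage $j$ is a linear combination of fewer than $N$ coordinates, each of them eliminated later or still free. The coefficients have modulus at most $1/\sigma$. Backward substitution for $j=i,\dots,1$ gives the bound. $\square$

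**Lemma 3** *Let $\bar x\in\mathbb R^n$ and $\mu,\delta,B,b>0$ satisfy the following conditions.*

*(i) For all $z^1,\dots,z^n\in\mathcal N(\bar x,\delta)$, the matrix with rows $v_i(z^i,\mu)$ has an inverse of norm at most $B$.*

*(ii) $B|\ell_i(\bar x;y,\mu)|\le b\|y-\bar x\|$ for all $i$ and all $y\in\mathcal N(\bar x,\delta)$.*

*Put $\Gamma=(K+(K+1)b)^n$. If $\Gamma\|x-\bar x\|\le\delta$, then the JSB sweep from $x$ with parameter $\mu$ is well defined, and*
$$\|y^i-\bar x\|\le\Gamma\|x-\bar x\|\quad(i\le n+1),\qquad \|y^{i+1}-y^i\|\le(K+1)B|\Phi_i(y^i)|\quad(i\le n). \tag{6}$$

**Proof.** Let $q=K+(K+1)b$ and $d=\|x-\bar x\|$. Suppose that $i\le n$ and that $y^1,\dots,y^i$ exist and satisfy $\|y^j-\bar x\|\le q^{j-1}d$. This is true for $i=1$. Let $V$ have the rows $v_j(y^j,\mu)$ for $j\le i$ and $v_j(\bar x,\mu)$ for $j>i$. By (i), $V$ is nonsingular, so stage $i$ can be completed. The point
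$$z=\bar x-V^{-1}(\ell_1(\bar x),\dots,\ell_i(\bar x),0,\dots,0)^\top$$
solves the first $i$ equations, and $\|z-\bar x\|\le bq^{i-1}d$ by (ii). Lemma 2 yields
$$\|y^{i+1}-\bar x\|\le K\|y^i-\bar x\|+(K+1)\|z-\bar x\|\le q^id,$$
which completes the induction.

The point $y^i-\Phi_i(y^i)V^{-1}e^i$ also solves the first $i$ equations. Applying Lemma 2 to it gives the second estimate in (6). $\square$

We first remove strict complementarity. Let $d_k=\|x^k-x^*\|$.

**Theorem 1** *Let $x^*$ be a regular solution. There are $\varepsilon,\bar\mu,C_1>0$ such that, if $d_0\le\varepsilon$ and $0<\mu_k\le\bar\mu$ for all $k$, then JSB is well defined, $d_k\le\varepsilon$, and*
$$d_{k+1}\le C_1(\omega(d_k)+\mu_k)d_k+C_1\sqrt{\mu_k}. \tag{7}$$
*If also $\mu_k\to0$, then $x^k\to x^*$ and the following statements hold.*

*a) If $x^*$ is strictly complementary, the last term in (7) can be omitted and the convergence is q-superlinear.*

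*b) $\limsup d_k^{1/k}\le\limsup\mu_k^{1/(2k)}$. In particular, the convergence is r-superlinear if $\mu_k^{1/k}\to0$.*

*c) The convergence is q-superlinear if $\mu_k=o(r_k^2)$. It is q-quadratic if $F'$ is locally Lipschitz and $\mu_k=O(r_k^4)$.*

**Proof.** For $i\in\beta(x^*)$, the pair $(y_i/R_i,F_i(y)/R_i)$ in (2) lies in the unit disc. Thus $v_i(y,\mu)$ is within $2\|F'(y)-F'(x^*)\|$ of $\partial\Phi_i(x^*)$. For the other indices, $v_i(y,\mu)\to\Phi_i'(x^*)$ as $(y,\mu)\to(x^*,0)$. The set $\partial_C\Phi(x^*)$ is compact, consists of nonsingular matrices, and is the product of its sets of rows. Hence condition (i) of Lemma 3 holds at $\bar x=x^*$ for all small $\mu$, with fixed $B$ and $\delta\le\delta_0$.

Condition (ii) holds with a fixed $b$ by Lemma 1, since $\psi(\rho_i(y),\mu)\le\rho_i(y)\le C\|y-x^*\|$ for $i\in\beta(x^*)$. So for $d_k\le\delta/\Gamma$ the sweep is well defined and $\|y^i-x^*\|\le\Gamma d_k$.

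Since every $\ell_i$ vanishes at $x^{k+1}$,
$$v_i(y^i,\mu_k)(x^{k+1}-x^*)=-\ell_i(x^*;y^i,\mu_k),\qquad i=1,\dots,n. \tag{8}$$
Now (i), Lemma 1 and (5) give (7). Its last term comes only from the indices in $\beta(x^*)$.

Choose $\varepsilon\le\delta/\Gamma$, and then $\bar\mu$, so that $C_1(\omega(\varepsilon)+\bar\mu)\le1/2$ and $C_1\sqrt{\bar\mu}\le\varepsilon/2$. By induction,
$$d_{k+1}\le d_k/2+C_1\sqrt{\mu_k}\le\varepsilon .$$
Therefore $\mu_k\to0$ implies $d_k\to0$. Statements a) and c) follow from (7) and $r_k\le Cd_k$.

For b), take any $q>\limsup\mu_k^{1/(2k)}$. For large $k$ we have $d_{k+1}\le(q/2)d_k+C_1q^k$, so $d_k/q^k$ is bounded. $\square$

The explicit choice $\mu_k=r_k^4$ is admissible, because (7) then gives $d_{k+1}\le d_k/2$ for all $k$ if $d_0$ is small.

**Remark 1** In [3] the equations are permuted beforehand and the variables are eliminated in their natural order. Theorem 1 covers this form whenever the permuted elements of $\partial_C\Phi(x^*)$ have nonzero leading principal minors. Indeed, by compactness there is a $\sigma>0$ for which the diagonal pivots of all nearby matrices are admissible. This applies to each matrix $V$ in the proof of Lemma 3. Under the assumptions of [3, Theorem 1], such a permutation always exists.

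A regular solution satisfies the error bound. To see this, use the identity
$$\Phi'_\mu(x)(x-x^*)=\Phi(x)-(\ell_i(x^*;x,\mu))_{i=1}^n,$$
apply (i), Lemma 1 and (5), and let $\mu\to0$. This gives $\|x-x^*\|\le B\|\Phi(x)\|+o(\|x-x^*\|)$, and hence
$$\|x-x^*\|\le2B\|\Phi(x)\|\quad\text{for }x\text{ near }x^*. \tag{9}$$

The next theorem shows that a restriction on the parameters is needed at every regular degenerate solution. A related obstruction is known for interior-point methods [14].

**Theorem 2** *Let $x^*$ be a regular degenerate solution and let $0<\theta<1$. There are $T,\lambda,c,\bar\mu>0$ with the following property. Suppose that $0<\mu_k\le\bar\mu$ and $\mu_{k+1}\ge\theta\mu_k$ for all $k$, and that*
$$0<d_k\le T\sqrt{\mu_k},\qquad |\Phi_i(x^k)|\le\lambda d_k\quad\text{for all }i\notin\beta(x^*) \tag{10}$$
*holds for $k=0$. Then the JSB iterates satisfy $d_{k+1}\ge cd_k$ for all $k$.*

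**Proof.** Write $\beta=\beta(x^*)$ and put $T=2C_1/\sqrt\theta$. Take $\bar\mu$ so small that Theorem 1 and (9) apply on $\mathcal N(x^*,T\sqrt{\bar\mu})$ and
$$C_1\big(\omega(T\sqrt{\bar\mu})+\bar\mu\big)\le\sqrt\theta/2.$$
The constants below do not change when $\bar\mu$ is reduced. We assume (10) at $k$, and prove that $d_{k+1}\ge cd_k$ and that (10) holds at $k+1$. First, (7) gives
$$d_{k+1}\le(T\sqrt\theta/2+C_1)\sqrt{\mu_k}=T\sqrt{\theta\mu_k}\le T\sqrt{\mu_{k+1}}.$$

Next, let
$$\nu=\max_{i\notin\beta}|\Phi_i(x^k)|,\qquad \rho=\max_{i\in\beta}\rho_i(y^i),$$
where an empty maximum is zero. For every $i$, one of the numbers $|\Phi_i(x^k)|$ and $|\Phi_i(y^i)|$ is at most $\nu+3\rho$. The two numbers differ by at most $C\|y^i-x^k\|$. The second estimate in (6) and induction on $i$ therefore give $\|y^i-x^k\|\le C(\nu+\rho)$, and then $r_k\le C(\nu+\rho)$. By (9), $d_k\le C'(\nu+\rho)$ with $C'$ independent of $\lambda$. Set $\lambda=1/(2C')$. Then (10) implies $\rho\ge\lambda d_k$.

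We also have $\rho\le Cd_k\le CT\sqrt{\mu_k}$. By (5), $\psi(\rho,\mu_k)\ge c_1d_k$ for a constant $c_1>0$. Apply (8) and Lemma 1 b) to an index at which $\rho$ is attained. Since the rows $v_i$ are bounded,
$$Cd_{k+1}\ge c_1d_k-C\omega(d_k)d_k .$$
For small $\bar\mu$ the right side is at least $c_1d_k/2$. Thus $d_{k+1}\ge cd_k>0$ with a fixed $c$.

Finally, for $i\notin\beta$, Lemma 1 a), (6) and $\ell_i(x^{k+1})=0$ give
$$|\Phi_i(x^{k+1})|\le C(\omega(d_k)+\mu_k)d_k\le\lambda cd_k\le\lambda d_{k+1},$$
after one more reduction of $\bar\mu$. $\square$

There are fewer than $n$ indices outside $\beta(x^*)$, so some $h\ne0$ satisfies $\Phi_i'(x^*)h=0$ for all of them. For small $t>0$, the point $x^0=x^*+th$ satisfies (10) strictly. Theorem 2 thus applies to an open set of starting points which has $x^*$ in its closure. Together with Theorem 1 a), this proves the following.

**Corollary 1** *Let $x^*$ be regular. JSB converges r-superlinearly to $x^*$ from all nearby starting points and for all sufficiently small parameters $\mu_k\to0$ if and only if $x^*$ is strictly complementary.*

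We now keep strict complementarity and allow $\Phi'(x^*)$ to be singular. For a solution $\bar x$ near $x^*$, define the rows of matrices $A(\bar x)$ and $D(\bar x)$ by
$$\begin{array}{lll}
A_i(\bar x)=F_i'(\bar x), & D_i(\bar x)=\bar x_i^{-2}(e^i)^\top, & \text{if }x_i^*>0,\\[1mm]
A_i(\bar x)=(e^i)^\top, & D_i(\bar x)=F_i(\bar x)^{-2}F_i'(\bar x), & \text{if }F_i(x^*)>0.
\end{array}$$
Expanding (2) gives, uniformly for such $\bar x$,
$$\Phi'(\bar x)=-A(\bar x),\qquad \Phi'_\mu(\bar x)=-A(\bar x)-\mu D(\bar x)+O(\mu^2). \tag{11}$$
So smoothing acts like the shift in a regularized Newton method [15]. The *kernel condition* is
$$A(x^*)h=0\ \text{ and }\ D(x^*)h\in\operatorname{range}A(x^*)\quad\Longrightarrow\quad h=0. \tag{12}$$

**Lemma 4** *Let $x^*$ be a strictly complementary solution.*

*a) Condition (12) holds if $\Phi'(x^*)$ is nonsingular. It also holds if $F'(x^*)$ is positive semidefinite, not necessarily symmetric.*

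*b) If (4) and (12) hold, there is $M>0$ such that $\Phi'_\mu(\bar x)$ is nonsingular and $\|\Phi'_\mu(\bar x)^{-1}\|\le M/\mu$ for all $\bar x\in S$ near $x^*$ and all small $\mu>0$.*

**Proof.** a) The first case is immediate. Let $J=F'(x^*)$ be positive semidefinite, and suppose that $A(x^*)h=0$ and $D(x^*)h=A(x^*)g$. Then $h_i(Jh)_i=0$ for every $i$. Hence $h^\top Jh=0$, and so $(J+J^\top)h=0$. Consequently,
$$0=h^\top Jg+g^\top Jh=\sum_{x_i^*>0}\frac{h_i^2}{(x_i^*)^2}+\sum_{F_i(x^*)>0}\frac{(Jh)_i^2}{F_i(x^*)^2}.$$
Thus $h_i=0$ when $x_i^*>0$. The other components vanish because $A(x^*)h=0$.

b) We first show that, for $\bar x\in S$ near $x^*$ and any $h$, there is $g$ with
$$A(\bar x)g=A(\bar x)h,\qquad \|g\|\le\kappa\|A(\bar x)h\|. \tag{13}$$
For small $t>0$, let $\bar x+th_t$ be a solution nearest to $\bar x+th$. By (4) and (11), $\|h-h_t\|\le\kappa\|A(\bar x)h\|+o(1)$. Let $h_0$ be a cluster point of $h_t$ as $t\to0$. Since $\Phi(\bar x+th_t)=0$, we have $A(\bar x)h_0=0$. Then $g=h-h_0$ satisfies (13).

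If b) is false, then by (11) there are solutions $\bar x^j\to x^*$, positive numbers $t_j\to0$ and unit vectors $h^j\to h$ with
$$A(\bar x^j)h^j+t_jD(\bar x^j)h^j=o(t_j).$$
It follows that $A(x^*)h=0$ and $A(\bar x^j)h^j/t_j\to-D(x^*)h$. By (13), $A(\bar x^j)h^j/t_j=A(\bar x^j)g^j$ for a bounded sequence $g^j$. A cluster point $g$ satisfies $A(x^*)g=-D(x^*)h$. This contradicts (12). $\square$

**Theorem 3** *Let $F'$ be locally Lipschitz, and let $x^*$ be a strictly complementary solution at which (4) and (12) hold. There are $\varepsilon,\bar\mu,\Theta,C>0$ such that, if $\|x^0-x^*\|\le\varepsilon$ and*
$$\Theta r_k\le\mu_k\le\bar\mu\quad\text{for all }k, \tag{14}$$
*then JSB is well defined and converges to a solution $\hat x$, with*
$$r_{k+1}\le r_k/2,\qquad \|x^{k+1}-\hat x\|\le C\mu_k\|x^k-\hat x\|.$$
*The convergence is q-superlinear if $\mu_k\to0$, and q-quadratic if $\mu_k=O(r_k)$.*

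**Proof.** Consider a sweep from a point $x$ near $x^*$, with a small parameter $\mu$. Let $r=\|\Phi(x)\|$ and let $\bar x$ be a solution nearest to $x$. Then $\|\bar x-x^*\|\le2\|x-x^*\|$ and $\|x-\bar x\|\le\kappa r$.

By Lemma 1 a), $\|v_i(y,\mu)-v_i(\bar x,\mu)\|\le C\|y-\bar x\|$. Lemma 4 b) and the perturbation lemma show that condition (i) of Lemma 3 holds with $B=2M/\mu$ and $\delta=c\mu$, for a fixed small $c>0$. On $\mathcal N(\bar x,c\mu)$, Lemma 1 a) also gives
$$|\ell_i(\bar x;y,\mu)|\le C\mu\|y-\bar x\|.$$
Hence (ii) holds with a constant $b$, and therefore $\Gamma$, independent of $\mu$ and $\bar x$.

Set $\Theta=\Gamma\kappa/c$. If $\mu\ge\Theta r$, Lemma 3 applies and gives
$$\|y^i-\bar x\|\le\Gamma\kappa r\le c\mu,\qquad i=1,\dots,n+1.$$
All $\ell_i$ vanish at $y^{n+1}$, so another application of Lemma 1 a) gives a constant $C_2$ with
$$\|y^{n+1}-x\|\le C_2r,\qquad \|\Phi(y^{n+1})\|\le C_2\mu r. \tag{15}$$

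Choose $\bar\mu$ with $C_2\bar\mu\le1/2$. While the iterates stay in the neighbourhood where (15) holds, $r_{k+1}\le r_k/2$ and the steps have total length at most $2C_2r_0$. For small $\varepsilon$ they therefore never leave it, and they converge to some $\hat x\in S$. Finally,
$$\|x^{k+1}-\hat x\|\le2C_2r_{k+1}\le2C_2^2\mu_kr_k\le C\mu_k\|x^k-\hat x\|.\qquad\square$$

Preassigned geometric sequences are covered as well. If $\mu_k=\theta^k\mu_0$ with $\mu_0\le\bar\mu$ and $C_2\mu_0\le\theta<1$, then (15) shows that (14) needs to be checked only at $k=0$.

## 4 Hybrid method

At a degenerate solution, Theorem 1 c) asks for $\mu_k=o(r_k^2)$. At a singular solution, Theorem 3 asks for $\mu_k\ge\Theta r_k$. To treat both difficulties together we modify the sweep. Throughout this section $F'$ is locally Lipschitz.

Several known ideas enter the construction. Degenerate indices are estimated by a square-root threshold, as in [16], and each of them contributes two equations, as in [17]. Auxiliary variables play the role of the Levenberg-Marquardt term in [18]. Linearized subproblems with a bound on the step appear in [19], and a fallback step with a growing acceptance constant is used in [10].

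Let $r=\|\Phi(x)\|>0$ and $I=\{i:\rho_i(x)\le\sqrt r\}$. Form a list $G_1,\dots,G_m$, $m=n+|I|$, consisting of $\Phi_i$ for $i\notin I$ and of the two functions $z\mapsto z_i$ and $F_i$ for $i\in I$. If $G_j=\Phi_i$, let $L_j(\cdot\,;y)=\ell_i(\cdot\,;y,r)$. Otherwise let $L_j(\cdot\,;y)$ be the ordinary linearization of $G_j$ at $y$.

The *extended sweep* starts at $w^1=(x,0)\in\mathbb R^n\times\mathbb R^m$. At the point $w^j=(y^j,u^j)$ it uses the affine function
$$(z,u)\mapsto L_j(z;y^j)+ru_j .$$
The gradients of these functions are linearly independent, so the sweep never breaks down. Its result is $E(x)=y^{m+1}$. If $I=\emptyset$ and no auxiliary variable is chosen as a pivot, this is a JSB step with $\mu=r$.

The following lemma needs no regularity assumption.

**Lemma 5** *Let $\hat x\in S$ and $b>0$. There are $\delta,C>0$ with the following property. Let $x\in\mathcal N(\hat x,\delta)$ and $r=\|\Phi(x)\|>0$. If some $\bar x\in S$ satisfies $\beta(\bar x)=\beta(\hat x)$ and $\|x-\bar x\|\le br$, then*
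$$\|E(x)-x\|\le Cr,\qquad \|\Phi(E(x))\|\le Cr^2 .$$

**Proof.** For $i\in\beta(\hat x)$ we have $\rho_i(x)\le Cbr$. The other $\rho_i(x)$ are bounded away from zero. Thus $I=\beta(\hat x)$ for small $\delta$, and all $G_j$ vanish at $\bar x$. Lemma 1 a) at $\hat x$ and Taylor's formula give
$$|G_j(z)-L_j(z;y)|\le C(\|z-y\|+r)\|z-y\| \tag{16}$$
for $y,z$ in a fixed neighbourhood of $\hat x$.

With this $C$, and with $K$ from Lemma 2 for $N=n+m$, define
$$b_1=b,\qquad b_{i+1}=Kb_i+(K+1)C(b_i+1)b_i .$$
Reduce $\delta$ so that $\mathcal N(\bar x,b_{m+1}r)$ lies in that neighbourhood, and put $\bar w=(\bar x,0)$. We claim that $\|w^i-\bar w\|\le b_ir$ for all $i\le m+1$.

The claim is true for $i=1$. Suppose that it holds up to $i\le m$. Define $\bar u_j=-L_j(\bar x;y^j)/r$ for $j\le i$, and $\bar u_j=0$ for $j>i$. Then $(\bar x,\bar u)$ solves the first $i$ equations of the sweep, and $\|\bar u\|\le C(b_i+1)b_ir$ by (16). Lemma 2 gives
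$$\|w^{i+1}-\bar w\|\le K\|w^i-\bar w\|+(K+1)\|\bar u\|\le b_{i+1}r,$$
which proves the claim.

In particular, $E(x)-y^j=O(r)$ for all $j$, and $u^{m+1}=O(r)$. Hence $L_j(E(x);y^j)=-ru_j^{m+1}=O(r^2)$, and (16) gives $G_j(E(x))=O(r^2)$. Using $|\Phi_i|\le3\rho_i$ for $i\in I$ completes the proof. $\square$

**Algorithm 2: Hybrid Brown's method**

**S0:** Choose $x^0\notin S$. Put $\Lambda_0:=r_0^{-1/2}$ and $k:=0$.

**S1:** Compute $z=E(x^k)$. If
$$\|z-x^k\|\le\Lambda_kr_k\quad\text{and}\quad\|\Phi(z)\|\le\Lambda_kr_k^2, \tag{17}$$
put $x^{k+1}:=z$ and $\Lambda_{k+1}:=\Lambda_k$, and go to S3.

**S2:** Find a global minimizer $s^k$ of
$$\big\|\min\{x^k+s,\ F(x^k)+F'(x^k)s\}\big\|+r_k\|s\|, \tag{18}$$
where the minimum is taken componentwise. Put $x^{k+1}:=x^k+s^k$ and $\Lambda_{k+1}:=\Lambda_k+1$.

**S3:** Increase $k$ by one. Stop if $r_k=0$, and otherwise go to S1. ♣

The function (18) is continuous and coercive, so a minimizer exists. It can be found by solving at most $2^n$ linear programs. Since this may be expensive, it matters how often S2 is executed.

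**Theorem 4** *Let $F'$ be locally Lipschitz and let the error bound (4) hold at $x^*\in S$. There is $\varepsilon>0$ such that, for $\|x^0-x^*\|\le\varepsilon$, Algorithm 2 either stops at a solution or converges q-quadratically to a solution. Step S2 is executed only finitely many times. If $\beta(\bar x)=\beta(x^*)$ for all $\bar x\in S$ near $x^*$, then $\varepsilon$ can be chosen so that S2 is never executed.*

**Proof.** We first estimate a step S2. Let $\bar x$ be a solution nearest to $x^k$. By (4) and Taylor's formula, the value of (18) at $s=\bar x-x^k$ is at most $Cr_k^2$. Both terms of (18) at $s^k$ are therefore at most $Cr_k^2$.

We have $|\phi(a,b)|\le4|\min\{a,b\}|$, because $\phi$ has Lipschitz constant 2 in each variable and vanishes when $\min\{a,b\}$ is subtracted from both. Taylor's formula now gives $\delta,C_3>0$ such that every step S2 from $x^k\in\mathcal N(x^*,\delta)$ satisfies
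$$\|x^{k+1}-x^k\|\le C_3r_k,\qquad r_{k+1}\le C_3r_k^2. \tag{19}$$

Choose $\varepsilon\le\delta/2$ so small that
$$\Lambda_0\ge\max\{1,C_3\},\qquad 2\sqrt{r_0}+2r_0\le\min\{1/2,\delta/2\}.$$
Then both kinds of steps from $\mathcal N(x^*,\delta)$ satisfy (17) with $z=x^{k+1}$. Suppose that $x^j\in\mathcal N(x^*,\delta)$ and $r_j\le2^{-j}r_0$ for $j\le k$. Since $\Lambda_j\le\Lambda_0+j$,
$$\sum_{j=0}^k\Lambda_jr_j\le\sum_{j=0}^\infty(\sqrt{r_0}+jr_0)2^{-j}\le\min\{1/2,\delta/2\}.$$
Thus $r_{k+1}\le r_k/2$ and $x^{k+1}\in\mathcal N(x^*,\delta)$, and by induction this holds for all $k$. If the algorithm does not stop, the iterates converge to some $\hat x\in S$, and
$$\|x^k-\hat x\|\le\sum_{j=0}^\infty(\Lambda_k+j)2^{-j}r_k\le4\Lambda_kr_k. \tag{20}$$

Suppose that S2 is executed infinitely often, so that $\Lambda_k\to\infty$. At each index $k$ where it is executed, (19), (20) and $\Lambda_kr_k\le1/2$ give
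$$\|x^k-\hat x\|\le C_3r_k+4\Lambda_{k+1}r_{k+1}\le C_3r_k(1+8\Lambda_kr_k)\le5C_3r_k .$$
Apply Lemma 5 with $\bar x=\hat x$ and $b=5C_3$. Its constant does not depend on $k$. Hence $E(x^k)$ passes the test (17) at all sufficiently large indices of this kind, which is a contradiction.

So S2 is executed finitely often, and $\Lambda_k\le\Lambda$ for some $\Lambda$. From (17) and (20),
$$\|x^{k+1}-\hat x\|\le4\Lambda^2r_k^2\le C\Lambda^2\|x^k-\hat x\|^2 .$$

Finally, suppose that $\beta$ is constant on $S$ near $x^*$. Apply Lemma 5 at $x^*$, with $b=\kappa$ and with $\bar x$ a solution nearest to $x^k$. Reduce $\delta$ accordingly, and then reduce $\varepsilon$ so that $\Lambda_0$ exceeds the constant of the lemma. Then every trial point passes (17). $\square$

The last condition of Theorem 4 holds at every isolated solution and at every strictly complementary solution. In particular, by (9), only Brown steps are taken near a regular solution, even a degenerate one.

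## 5 Examples

The examples are treated analytically, and no numerical experiments are reported.

**Example 1.** This example concerns the conditions on $\mu_k$ in Theorem 1. Let $n=1$ and $F(x)=x$, so that $x^*=0$ is regular and degenerate. For $x>0$ we have $-2\le v_1(x,\mu)<0$ and $\ell_1(0;x,\mu)=\psi(\sqrt2x,\mu)$. By (5) and (8), for $x^k>0$,
$$x^{k+1}\ge\frac{\mu_kx^k}{3\big((x^k)^2+\mu_k\big)}\ge\frac16\min\Big\{x^k,\frac{\mu_k}{x^k}\Big\}. \tag{21}$$
Thus q-superlinear convergence from $x^0>0$ requires $\mu_k=o(r_k^2)$.

If $\mu_k$ is nonincreasing and the iterates lie in $(0,1]$, then (21) gives $x^k\ge6^{-k}\min\{x^0,\mu_k\}$. Among small nonincreasing sequences, the condition $\mu_k^{1/k}\to0$ is therefore necessary and sufficient to guarantee r-superlinear convergence at regular solutions.

For $n=2$ and $F(x)=x$ the components are updated independently. Take $x^0=(t,t^{p/2})^\top$ and $\mu_0=t^p$, where $0<t<1$ and $2\le p<4$. Then $d_1\ge d_0^{p/2}/6$. So a uniform quadratic estimate for one step is impossible when $\mu_k$ is of order $r_k^p$ with such $p$.

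**Example 2.** The error bound, the kernel condition and the lower bound in (14) are all needed in Theorem 3.

a) Let $F(x)=(x-1)^3$ and $x^*=1$. Condition (12) holds and (4) fails. With $t=x-1$ we have $|\Phi(x)|=(1+o(1))|t|^3$ and $|v_1(x,\mu)|\ge(3-o(1))t^2$, uniformly in $\mu$. Hence $d_{k+1}\ge d_k/2$ near $x^*$ for all parameters.

b) Let $F(x)=(0,x_1-1)^\top$ and $x^*=(1,1)^\top$. Near $x^*$ the solution set is the line $x_1=1$. The error bound holds and (12) fails. The first equation of the sweep reads $x_1^{k+1}=x_1^k$, so the iterates cannot approach this line from a nearby point with $x_1^0\ne1$.

c) Let $F(x)=((x_1-1)(x_2-1),\,x_2-1)^\top$ and $x^*=(1,1)^\top$. Both (4) and (12) hold. At $x=(1,1-t)^\top$ with small $t>0$,
$$v_1(x,\mu)=\big((1+2\mu)^{-1/2}-1+t,\ 0\big).$$
The sweep breaks down for a parameter $\mu=t+O(t^2)$, while $\|\Phi(x)\|=t+O(t^2)$.

**Example 3.** Consider the degenerate solution $x^*=(\sqrt6/2,0,0,1/2)^\top$ of [3, Example 2]. Here $\beta(x^*)=\{3\}$. The linearized nondegenerate equations are
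$$h_2=0,\qquad 3\sqrt6\,h_1+h_3+3h_4=0,\qquad \sqrt6\,h_1+2h_3+3h_4=0 .$$
They define a line, parametrized by $h_3$, on which
$$F_3'(x^*)h=3\sqrt6\,h_1+2h_3+9h_4=-4h_3 .$$
The row $-(e^3)^\top-\frac14F_3'(x^*)$ belongs to $\partial\Phi_3(x^*)$ and vanishes on this line. So $x^*$ is not regular, and neither theorem of [3] applies to it.

However, $\phi(h_3,-4h_3)=0$ only for $h_3=0$. The directional derivative of $\Phi$ at $x^*$ therefore vanishes only at $h=0$. Consequently $x^*$ is isolated and (4) holds. By Theorem 4, Algorithm 2 converges to $x^*$ locally and q-quadratically, without using S2.

**Example 4.** Let $F(x)=(x_1+(x_2-1)^2,\,0)^\top$ and $x^*=(0,1)^\top$. This solution is degenerate and nonisolated. Near $x^*$ we have $S=\{x:x_1=0\}$ and $\min\{x,F(x)\}=(x_1,0)^\top$. Since $|\phi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$, the error bound holds and Theorem 4 applies.

The branch of the solution set on which $x_1\ge0$ and $F_1(x)=0$ consists of $x^*$ alone. At $(0,1+t)^\top$ the distance to this branch is $|t|$, while its residual is $t^2$. Thus the piecewise error bound assumed in [9] fails.

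## References

[1] A. Fischer, A special Newton-type optimization method, Optimization 24 (1992) 269-284.

[2] K.M. Brown, A quadratically convergent Newton-like method based upon Gaussian elimination, SIAM J. Numer. Anal. 6 (1969) 560-569.

[3] N. Krejić, Z. Lužanin, S. Rapajić, Jacobian smoothing Brown's method for NCP, manuscript dated June 18, 2007.

[4] X. Chen, L. Qi, D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, Math. Comp. 67 (1998) 519-540.

[5] C. Kanzow, H. Pieper, Jacobian smoothing methods for nonlinear complementarity problems, SIAM J. Optim. 9 (1999) 342-373.

[6] P. Tseng, Error bounds and superlinear convergence analysis of some Newton-type methods in optimization, in: Nonlinear Optimization and Related Topics, Kluwer, 2000, pp. 445-462.

[7] Z.-H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, Math. Program. 99 (2004) 423-441.

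[8] H. Dan, N. Yamashita, M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, Math. Oper. Res. 27 (2002) 743-753.

[9] A. Fischer, M. Herrich, A.F. Izmailov, M.V. Solodov, Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, Comput. Optim. Appl. 63 (2016) 425-459.

[10] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611 (2022).

[11] R.D. Ge, Z.Q. Xia, J. Liu, A modified Brown algorithm for solving singular nonlinear systems with rank defects, J. Comput. Appl. Math. 181 (2005) 252-265.

[12] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM J. Matrix Anal. Appl. 17 (1996) 851-868.

[13] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

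[14] R.D.C. Monteiro, S.J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, Comput. Optim. Appl. 3 (1994) 131-155.

[15] D.-H. Li, M. Fukushima, L. Qi, N. Yamashita, Regularized Newton methods for convex minimization problems with singular solutions, Comput. Optim. Appl. 28 (2004) 131-147.

[16] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14-32.

[17] A.N. Daryina, A.F. Izmailov, M.V. Solodov, A class of active-set Newton methods for mixed complementarity problems, SIAM J. Optim. 15 (2004) 409-429.

[18] N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, Computing Suppl. 15 (2001) 239-249.

[19] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, Math. Program. 94 (2002) 91-124.
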